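# Global Minimization of Periodic Inescapable Ellipsoids: Plant-Independent Convergence Rates and Approximation Schemes under a Decay Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter studies the choice of the time-varying parameter $\alpha(t)$ that defines an inescapable ellipsoid of a periodic linear system. We first consider stable, controllable and observable systems whose input matrix is bounded away from zero. A new iteration converges uniformly, at rate $\tanh(\lambda/4)$, to the best parameter with a given integral $\lambda$ over the period, and bisection in $\lambda$ locates the global optimum. An earlier iteration is shown to fail. We then treat the nonconvex joint design of $\alpha$ and the controller under a budget $\int_0^T\alpha\le\Lambda$. For state feedback and fixed $\Lambda$, a design within a factor $1+\varepsilon$ of the global infimum is found with a number of exact Riccati and Lyapunov solutions polynomial in $1/\varepsilon$. For observers and output feedback, we give an approximation scheme under additional pointwise bounds on $\alpha$, and prove that no fully polynomial scheme exists unless P = NP.

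**Index Terms.** Invariant ellipsoids, periodic systems, global optimization, output feedback, computational complexity.

## I. Introduction

When only the amplitude of a disturbance is known, a control system can be assessed by a set that its state cannot leave. Ellipsoids are a convenient choice because they are generated by Lyapunov equations. These equations contain a free positive parameter $\alpha$, which strongly affects the resulting bound.

Ellipsoidal bounds with a time-varying parameter are classical [1], [2]. For time-invariant plants, a trace criterion led to design methods based on linear matrix inequalities [3], [4], and later to exact Riccati formulas for fixed $\alpha$ [5]. The remaining search over $\alpha$ can have several local minima [5, Remark 3]. Dinh, Dogadin and Peregudin [6] recently certified this search globally for discrete-time, time-invariant state feedback, where $\alpha$ is a single number.

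For periodic plants, $\alpha$ is a function. Dogadin and Peregudin [7] found the optimal state-feedback, observer and output-feedback gains for each fixed $\alpha(\cdot)$. Their Theorem 3 gives an optimality condition for $\alpha(\cdot)$ when the controller is fixed, and asserts that a fixed-point iteration converges to the optimum. No rate is given. The joint problems, labelled (S2), (F2) and (O2) there, are left without a guarantee.

This letter replaces that iteration, which can fail, and extends global guarantees to the joint problems.

**Contributions of this Letter:**

- An iteration for the analysis problem whose error bound depends only on $\int_0^T\alpha$, and not on the plant or the starting function (Theorem 1).
- For state feedback, convergence at rate $0.95$ when the integrals of $\alpha$ over finitely many intervals are capped by at most $\ln(3/2)$ each (Theorem 2). This yields a global $(1+\varepsilon)$-approximation under any fixed budget $\int_0^T\alpha\le\Lambda$ (Theorem 3).
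- For observers and output feedback, a global approximation scheme under a budget and pointwise bounds on $\alpha$ (Theorem 4), and NP-hardness with or without these restrictions (Theorem 5).

Several tools are borrowed. Theorem 1 uses Birkhoff's contraction principle [8]; Halder [9] used the same metric for the scalar parameter of an outer ellipsoid. Gridding the scale of $\alpha$ by monotonicity follows [6], and enumerating a few nonconvex directions is familiar from quadratic programming [10]. Theorem 4 uses Frank–Wolfe steps [11]. Theorem 5 embeds a sum of ratios, a known source of hardness [12], in a filtering problem.

## II. Analysis: A Contraction for the Optimal Parameter

Consider the system
$$\dot x=A(t)x+B(t)w,\qquad z=C(t)x,\qquad \|w(t)\|\le1, \tag{1}$$
with piecewise-continuous $T$-periodic matrices. Write $\langle f\rangle=\frac1T\int_0^Tf\,dt$. Let $\mathcal A$ be the set of measurable $T$-periodic functions that lie between two positive constants, identified almost everywhere. The *mass* of $\alpha\in\mathcal A$ is $\int_0^T\alpha\,dt$.

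Call $\alpha$ *admissible* if $A+\frac\alpha2I$ is exponentially stable. Equivalently, its mass is below $\bar\lambda$, where $e^{-\bar\lambda/2}$ is the spectral radius of the monodromy matrix of $A$. For admissible $\alpha$, the equations
$$\dot P=AP+PA^\top+\alpha P+\alpha^{-1}BB^\top, \tag{2}$$
$$-\dot Q=QA+A^\top Q+\alpha Q+C^\top C \tag{3}$$
have unique periodic solutions. The possibly degenerate ellipsoid $\mathcal E_\alpha(t)=\{P(t)^{1/2}\xi:\|\xi\|\le1\}$ is inescapable [1], [7]. Put
$$b=\operatorname{trace}(B^\top QB),\qquad c=\operatorname{trace}(CPC^\top),\qquad \beta=b/\alpha. \tag{4}$$
The criterion of [7] is $J(\alpha)=\operatorname{size}(\mathcal E_\alpha)=\langle c\rangle=\langle\beta\rangle$, and the update proposed there is
$$\alpha_+=\sqrt{b/\operatorname{trace}(QP)}. \tag{5}$$

Section IV shows that (5) need not converge. We instead take the periodic solutions $m,r$ of two scalar linear equations and update $\alpha$ as follows:
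$$-\dot m=c-\alpha m,\qquad \dot r=\sqrt{b/m}-\alpha r,\qquad \alpha_+=\frac{\sqrt{b/m}}{r}. \tag{6}$$

**Theorem 1.** *Let $A$ be exponentially stable, $(A,B)$ controllable, $(C,A)$ observable, and $\inf_t\|B(t)\|>0$.*

*(I) For each $\lambda\in(0,\bar\lambda)$, $J$ has a unique minimizer $\alpha_\lambda$ among the parameters of mass $\lambda$. From any $\alpha_0\in\mathcal A$ of mass $\lambda$, the iterates of (6) keep this mass and satisfy*
$$\|\ln(\alpha_i/\alpha_\lambda)\|_\infty\le\lambda\,\big(\tanh(\lambda/4)\big)^{i-1},\qquad i\ge1. \tag{7}$$

*(II) $J$ has a unique global minimizer $\alpha_{\lambda^*}$. At $\alpha_\lambda$, the quantity $\sigma(\lambda)=\operatorname{trace}(QP)-m$ is constant in time and has the sign of $\lambda-\lambda^*$.*

Thus $\lambda^*$ can be located by bisection on the sign of $\sigma$. All proofs are in the Appendix.

## III. Design: Global Optimization over the Parameter and the Gains

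In each design problem, $F(\alpha)$ denotes the smallest closed-loop size over the bounded periodic gains that make $\alpha$ admissible. We minimize $F$ over
$$\mathcal A_\Lambda=\Big\{\alpha\in\mathcal A:\int_0^T\alpha\,dt\le\Lambda\Big\}.$$
The *budget* $\Lambda$ limits the decay per period demanded of the closed loop. Without it, minimizing sequences can have unbounded mass (Section IV).

Set $A_\Lambda=A+\frac{\Lambda}{2T}I$. Stabilizability or detectability with $A_\Lambda$ implies the same property with $A+\frac\alpha2I$ for every $\alpha\in\mathcal A_\Lambda$.

We use the following standard fact and its dual [14], whose proof needs only bounded measurable coefficients. Under stabilizability and observability, the periodic control Riccati equation has a unique positive definite periodic solution. It is stabilizing, attracts all positive semidefinite solutions, and gives the minimal infinite-horizon quadratic cost.

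Operation counts below refer to exact solutions of periodic Riccati and Lyapunov equations. Scalar integrals and roots of monotone scalar equations are also taken to be exact.

### A. State-Feedback Controller

Consider
$$\dot x=Ax+Bu+B_ww,\qquad z=Cx+Du,\qquad u=Kx, \tag{8}$$
where $(A_\Lambda,B)$ is stabilizable, $(C,A)$ is observable, $D^\top[C\ \ D]=[0\ \ I]$, and $B_w$ is not zero almost everywhere. For fixed $\alpha$, the optimal gain is $K=-B^\top Q$, where [7]
$$-\dot Q=QA+A^\top Q+\alpha Q+C^\top C-QBB^\top Q. \tag{9}$$
The quantities $P,b,c,\beta$ now refer to the closed loop. In particular, $b=\operatorname{trace}(B_w^\top QB_w)$.

A *schedule* consists of nodes $0=t_0\le\dots\le t_N=T$ and masses $\delta_j>0$ with $\sum_j\delta_j\le\Lambda$. Its *cells* are the intervals $[t_{j-1},t_j)$, and its *levels* are $g_0=1$ and $g_j=e^{\delta_1+\dots+\delta_j}$. Let $\mathcal S$ be the set of $\alpha\in\mathcal A$ whose integral over cell $j$ is at most $\delta_j$ for every $j$.

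It is useful to charge any unused mass at the end of its cell. For $\alpha\in\mathcal S$, define the *clock* $g$ and its density $q$ by
$$g(t)=g_{j-1}\exp\int_{t_{j-1}}^t\alpha\,ds\ \text{ on cell }j,\qquad g(t+T)=g_Ng(t),\qquad q=\alpha g .$$
Solve (9) and the closed-loop equation (2) between the nodes, keeping $gQ$ and $P/g$ continuous across them. Denote the resulting cost $\langle\beta\rangle$ by $\tilde F(\alpha)$. By Auxiliary Lemma 2, $F\le\tilde F$, with equality when no mass is unused. The jumps serve only the computation and do not appear in the returned design.

On each nonempty cell $j$, put
$$m(\tau)=g(\tau)\int_\tau^{t_j}\frac{c}{g}\,dt,\qquad \rho_v(t)=\frac1{g(t)}\int_{t_{j-1}}^tqv\,ds, \tag{10}$$
and extend these functions periodically. The update is
$$v=\operatorname{sat}\Big[\frac32\Big(1-\frac{\alpha^2(m+\nu_jg)}{b}\Big)\Big],\qquad \alpha_+=\alpha\,\frac{6+v}{6+\rho_v}. \tag{11}$$
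Here $\operatorname{sat}$ clips to $[-1,1]$, and $v=-1$ wherever $b=0$. The number $\nu_j\ge0$ is the smallest one for which
$$\int_{t_{j-1}}^{t_j}qv\,dt\le g_j-g(t_j^-). \tag{12}$$
Each step also provides the number $\Gamma=-\langle3(\alpha m-\beta)v+\beta v^2\rangle$.

**Theorem 2.** *Suppose $\delta_j\le\ln(3/2)$ for all $j$, and let $\tilde F_*=\inf_{\mathcal S}\tilde F$. From any $\alpha_0\in\mathcal S$, the iterates of (11) stay in $\mathcal S$ and satisfy*
$$\tilde F(\alpha_i)-\tilde F_*\le\Gamma_i\le20\big(\tilde F(\alpha_i)-\tilde F(\alpha_{i+1})\big). \tag{13}$$
*Consequently, $\tilde F(\alpha_i)-\tilde F_*\le0.95^i\big(\tilde F(\alpha_0)-\tilde F_*\big)$.*

The rate does not depend on the plant, the period or the number of cells. What remains is to choose the schedule, which involves only $O(1+\Lambda)$ numbers.

Let $b^\lambda$ be the function $b$ obtained from (9) with $\alpha\equiv\lambda/T$, including $\lambda=0$. Put $\chi=\langle b^\Lambda\rangle/\langle\sqrt{b^0}\rangle^2\ge1$.

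**Algorithm 1 (Global state-feedback design).** Given $\varepsilon\in(0,1]$, set $\eta=\varepsilon/5$, $N=\lceil5\Lambda/2\rceil$ and $M=\lceil3Ne^\Lambda/\eta\rceil$.

1. For each $\lambda=\Lambda(1+\eta)^{-i}$ with $0\le i\le\lceil\log_{1+\eta}\chi\rceil$, form the probability density
$$\omega=\frac1{2T}\Big(1+\frac{\sqrt{b^\lambda}}{\langle\sqrt{b^\lambda}\rangle}\Big).$$
Divide $[0,T]$ into $M$ intervals of equal $\omega$-measure.
2. List all schedules with $\delta_j=\lambda/N$ whose nodes $t_1,\dots,t_{N-1}$ are right endpoints of these intervals.
3. For each schedule, start from the $\alpha_0$ whose density $q$ is, on each nonempty cell, the multiple of $\omega$ with integral $g_j-g_{j-1}$. Perform $\lceil20\ln(8Ne^{2\Lambda}/\eta)\rceil$ steps of (11).
4. Return the iterate $\hat\alpha$ with the smallest $\tilde F$, and its gain from (9).

**Theorem 3.** *For the plant (8), Algorithm 1 returns $\hat\alpha\in\mathcal A_\Lambda$ with*
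$$F(\hat\alpha)\le(1+\varepsilon)\inf_{\mathcal A_\Lambda}F .$$
*It solves $O_\Lambda\big((1+\ln\chi)\,\varepsilon^{-\lceil5\Lambda/2\rceil}\ln(2/\varepsilon)\big)$ Riccati and Lyapunov equations, where the implied constant depends only on $\Lambda$.*

This solves problem (S2) of [7] to any accuracy under the budget. The competing parameters need not be smooth or share any pointwise bound, and the infimum need not be attained. The plant enters the count only through $\ln\chi$.

### B. Observer and Output-Feedback Controller

Consider
$$\begin{aligned}\dot x&=Ax+B_1w+B_2u,\qquad y=C_1x+D_1w,\\ \dot{\hat x}&=A\hat x+B_2u+L(C_1\hat x-y),\end{aligned} \tag{14}$$
where $(A,B_1)$ is controllable, $(C_1,A_\Lambda)$ is detectable, and $D_1[B_1^\top\ \ D_1^\top]=[0\ \ I]$.

In the *observer problem*, $u=0$ and the size is that of the error system with output $z=C_w(x-\hat x)$. In the *output-feedback problem*, $u=K\hat x$ and $z=C_2x+D_2u$. There we also assume that $(A_\Lambda,B_2)$ is stabilizable, $(C_2,A)$ is observable, and $D_2^\top[C_2\ \ D_2]=[0\ \ I]$.

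For fixed $\alpha$, the optimal $K$ comes from (9) with $(B,C)=(B_2,C_2)$. The optimal observer gain is $L=-\alpha\Pi C_1^\top$, where [7]
$$\dot\Pi=A\Pi+\Pi A^\top+\alpha\Pi+\alpha^{-1}B_1B_1^\top-\alpha\Pi C_1^\top C_1\Pi. \tag{15}$$

For $H\ge2$, let $\mathcal A_{\Lambda,H}=\{\alpha\in\mathcal A_\Lambda:1/H\le T\alpha\le H\}$, and assume that this set is nonempty.

**Algorithm 2 (Global observer or output-feedback design).** Given $\varepsilon\in(0,1]$, set $\eta=\varepsilon/16$, $M=\lceil H/\eta\rceil$ and $\theta=\eta/(8H^4)$.

1. List all schedules with at most $1+\Lambda/\eta$ cells, nodes in $(T/M)\mathbb Z$, and masses of the form $2\eta(1+\eta)^{-i}\ge1/(2HM)$, $i=0,1,\dots$
2. For each schedule, let $\mathcal C$ consist of the $\alpha$ with exactly these cell integrals and $1/(2H)\le T\alpha\le H$. If $\mathcal C$ is nonempty, start from its cellwise constant member and perform $\lceil\ln(2H^2)/(\theta\eta)\rceil$ steps
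$$\alpha_+=\alpha+\theta(a-\alpha),\qquad a\in\arg\max_{a'\in\mathcal C}\langle a'b/\alpha^2\rangle, \tag{16}$$
where $b$ belongs to the optimal closed loop for $\alpha$.
3. Return the iterate $\hat\alpha$ with the smallest $F$, and its gains.

The maximizer in (16) is explicit: on each cell, it places the available mass where $b/\alpha^2$ is largest.

**Theorem 4.** *For the observer and output-feedback problems, Algorithm 2 returns $\hat\alpha\in\mathcal A_\Lambda$ with $T\hat\alpha\le H$ and*
$$F(\hat\alpha)\le(1+\varepsilon)\inf_{\mathcal A_{\Lambda,H}}F.$$
*It solves $(H/\varepsilon)^{O(1+\Lambda/\varepsilon)}$ Riccati and Lyapunov equations, with an absolute implied constant.*

### C. Limits of Global Optimization

Unlike the count in Theorem 3, this count is not polynomial in $1/\varepsilon$. The next result, stated in the Turing model, shows that there is an intrinsic obstacle.

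**Theorem 5.** *Consider the observer problem or the output-feedback problem with piecewise-constant rational data. Unless P = NP, no algorithm approximates $\inf_{\mathcal A}F$ within a factor $1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. The same holds over $\mathcal A_\Lambda$ for every fixed $\Lambda\ge\ln2$, and over $\mathcal A_{\Lambda,H}$ for such $\Lambda$ with $H$ given in unary.*

In particular, problems (F2) and (O2) of [7] are NP-hard.

## IV. Numerical Examples

**Failure of the update (5).** Take
$$A=-\operatorname{diag}(5/8,\,5/2),\qquad B=I,\qquad C=\operatorname{diag}(1,8).$$
A constant $\alpha>0$ is admissible exactly when $\alpha<5/4$, and then
$$b=f(\alpha)=\frac1{5/4-\alpha}+\frac{64}{5-\alpha},\qquad \operatorname{trace}(QP)=\frac{f'(\alpha)}{\alpha}.$$
Constants are fixed points of (6), with $\sigma=(\alpha f'-f)/\alpha^2$. Since $f(1)=f'(1)=20$, Theorem 1 shows that $\alpha\equiv1$ is the global optimum.

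The update (5) reads $\alpha_+^2=\alpha f/f'$. From $\alpha=1/2$ it gives $\alpha_+^2=63/40>(5/4)^2$, which is inadmissible. Moreover, $f''(1)=130$, so $d\alpha_+/d\alpha=-9/4$ at the optimum. An orbit of constants can therefore converge to $1$ only by hitting it exactly. As $\alpha f/f'$ is a nonconstant rational function, this happens for at most countably many starting values.

Hence [7, Theorem 3(II)] does not hold as stated. Its proof shows that (5) moves in a descent direction, but does not control the length of the step. By comparison, for $\lambda=1$, ten steps of (6) bring the error (7) below $4\cdot10^{-6}$ for every system covered by Theorem 1.

**Role of the budget.** Take $\dot x=u+w$ and $z=(x,u)$. For constant $\alpha$, state feedback gives $F(\alpha)=\frac12+\sqrt{\frac14+\alpha^{-2}}$, which decreases to $1$ as $\alpha\to\infty$.

For any admissible periodic design, the periodic response to $w\equiv1$ lies in the ellipsoid, so $\|z(t)\|^2\le c(t)$. This response has $\langle u\rangle=-1$ and $x\not\equiv0$. Every design therefore has size greater than $1$, and the infimum over $\mathcal A$ is not attained.

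## V. Conclusion

The optimal parameter of a periodic inescapable ellipsoid can be computed by a contraction with a plant-independent rate, combined with a scalar bisection. Under a fixed budget, joint state-feedback design can be approximated globally with polynomially many Riccati and Lyapunov solutions. Observer and output-feedback design are NP-hard, but admit an approximation scheme under a budget and pointwise bounds.

Both design schemes become expensive for large budgets. It remains open whether this is unavoidable for state feedback, and whether the pointwise bounds can be removed from Theorem 4.

## Appendix

Matrix norms are Frobenius norms. The *kernel* of (1) is $h(t,\tau)=C(t)\Phi(t,\tau)B(\tau)$, where $\Phi$ is the transition matrix. Outside the setting of $\tilde F$, the clock is $g(t)=\exp\int_0^t\alpha\,ds$. In all cases $q=\alpha g$.

**Auxiliary Lemma 1.** *With or without jumps of the clock,*
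$$g(\tau)b(\tau)=\int_\tau^\infty g(t)\|h(t,\tau)\|^2dt,\qquad \frac{c(t)}{g(t)}=\int_{-\infty}^t\frac{\|h(t,\tau)\|^2}{q(\tau)}d\tau. \tag{17}$$
*Let $d\mu=\frac{g(t)}{Tq(\tau)}\|h(t,\tau)\|^2dt\,d\tau$ on $\{0\le\tau<T,\ t>\tau\}$. For bounded $T$-periodic $f$,*
$$\int f(\tau)d\mu=\langle\beta f\rangle,\quad \int f(t)d\mu=\langle cf\rangle,\quad \int\Big(\int_\tau^tf\,ds\Big)d\mu=\langle f\operatorname{trace}(QP)\rangle. \tag{18}$$

*Proof.* Variation of constants gives
$$P(s)=\int_{-\infty}^s\frac{g(s)}{q(\tau)}\Phi(s,\tau)BB^\top\Phi(s,\tau)^\top d\tau,\qquad Q(s)=\int_s^\infty\frac{g(t)}{g(s)}\Phi(t,s)^\top C^\top C\Phi(t,s)\,dt.$$
Taking traces proves (17). It also expresses $\operatorname{trace}(Q(s)P(s))$ as the integral of $g(t)\|h\|^2/q(\tau)$ over $\tau<s<t$. This integrand is invariant under $(t,\tau)\mapsto(t+T,\tau+T)$, so Fubini's theorem gives (18). ∎

**Proof of Theorem 1.** The assumptions place $b,m,r$ between positive constants. Also $\alpha_+=\alpha+\dot r/r$, so $\alpha_+\in\mathcal A$ has the same mass $\lambda$ as $\alpha$.

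*Contraction.* Write $\mathcal If(t)=\int_{-\infty}^tf$ and $\mathcal I^*f(t)=\int_t^\infty f$. Through $\alpha=q/\mathcal Iq$, parameters of mass $\lambda$ correspond to rays of functions $q$ for which $\ln q-\lambda t/T$ is bounded and periodic. These rays form a complete space under Hilbert's metric
$$d(f,f')=\inf\{\ln(a_2/a_1):a_1f\le f'\le a_2f\},$$
which is the oscillation of $\ln(f'/f)$.

Let $f\ge0$ be nonzero with $f(t+T)=e^\lambda f(t)$. For $t<t'<t+T$,
$$\frac{\mathcal If(t')}{\mathcal If(t)}=\frac{1+e^{\lambda+s}}{1+e^s},\qquad e^s=\frac{\int_{t-T}^{t'-T}f}{\int_{t'-T}^{t}f}\in[0,\infty].$$
The logarithm of this ratio lies in $[0,\lambda]$, and its derivative in $s$ lies in $[0,\tanh(\lambda/4)]$. Replacing $f$ by $f'$ moves $s$ by at most $d(f,f')$. Hence
$$d(\mathcal If,\mathcal If')\le\min\{\lambda,\ \tanh(\lambda/4)\,d(f,f')\}.$$
By time reversal, the same holds for $\mathcal I^*$ when $f(t+T)=e^{-\lambda}f(t)$.

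The new clock is proportional to $rg$, and $m/g=\mathcal I^*(c/g)$. Thus $q_+^2$ is proportional to $gb/\mathcal I^*(c/g)$. By (17), $gb$ is a positive linear image of $\mathcal Iq$, and $c/g$ is a positive linear image of $1/q$. Positive linear maps and inversion do not increase $d$. Therefore
$$d(q_+,q_+')\le\min\{\lambda,\ \tanh(\lambda/4)\,d(q,q')\}.$$
There is a unique fixed ray $q_\lambda$, and $d(q_i,q_\lambda)$ is at most the right side of (7). Bounds on $q_i/q_\lambda$ pass to $\mathcal Iq_i/\mathcal Iq_\lambda$, which proves (7) for $\alpha_\lambda=q_\lambda/\mathcal Iq_\lambda$.

*Optimality.* At $\alpha=\alpha_\lambda$, the function $r$ is constant and $\beta=r^2\alpha m$. Since $\langle\beta\rangle=\langle c\rangle=\langle\alpha m\rangle$, we have $r=1$. Both $m$ and $\operatorname{trace}(QP)$ then have derivative $\beta-c$, so $\sigma$ is constant.

For admissible $\gamma$, the inequality $e^s\ge1+s$ and (18) give
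$$\begin{aligned}J(\gamma)&=\int\exp\Big(\int_\tau^t(\gamma-\alpha)ds-\ln\frac{\gamma(\tau)}{\alpha(\tau)}\Big)d\mu\\&\ge J(\alpha)+\sigma\langle\gamma-\alpha\rangle+\Big\langle\beta\Big(\frac\gamma\alpha-1-\ln\frac\gamma\alpha\Big)\Big\rangle.\end{aligned} \tag{19}$$
The last term is positive unless $\gamma=\alpha$. This proves (I). It also shows that $\lambda\mapsto J(\alpha_\lambda)$ has a supporting line at every point, and is therefore convex.

*Existence of $\lambda^*$.* Cauchy–Schwarz gives $J\ge T\langle\sqrt b\rangle^2/\lambda$. Since $b$ is at least its value for $\alpha=0$, we have $J\to\infty$ as $\lambda\to0$.

Let $\psi(\tau)$ be the normalized solution of the adjoint system that starts at a dominant left eigenvector of the monodromy matrix. By controllability, $\psi^*B\ne0$ on a set of positive measure. The observability Gramian over some number $\ell$ of periods is uniformly at least $aI$, with $a>0$. Thus (17) gives
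$$b(\tau)\ge a\|\psi(\tau)^*B(\tau)\|^2\sum_{j\ge0}e^{j\ell(\lambda-\bar\lambda)},$$
and $J\to\infty$ as $\lambda\to\bar\lambda$. A minimizer $\lambda^*$ therefore exists.

By (18), the derivative of $J(\theta\alpha_{\lambda^*})$ at $\theta=1$ is $\sigma(\lambda^*)\lambda^*/T$, so $\sigma(\lambda^*)=0$. Now (19) gives uniqueness. For $\lambda\ne\lambda^*$, taking $\gamma=\alpha_{\lambda^*}$ in (19) gives $\sigma(\lambda)(\lambda^*-\lambda)<0$. ∎

**Auxiliary Lemma 2.** *Consider (8) and a clock with $g(t+T)=e^\lambda g(t)$, where $0\le\lambda\le\Lambda$. Then*
$$g(\tau)b(\tau)=\min_U\int_\tau^\infty g\|CX+DU\|^2dt,\qquad \dot X=AX+BU,\quad X(\tau)=B_w(\tau). \tag{20}$$
*In particular, $F\le\tilde F$. If $h$ is the optimal closed-loop kernel and $h'$ is any closed-loop kernel of finite cost, then*
$$\int_\tau^\infty g\operatorname{trace}(h^\top h')\,dt=g(\tau)b(\tau). \tag{21}$$

*Proof.* The function $W=ge^{-\lambda t/T}$ is periodic and lies between positive constants. The continuous matrix $\tilde Q=WQ$ satisfies
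$$-\dot{\tilde Q}=\tilde QA+A^\top\tilde Q+\tfrac\lambda T\tilde Q+WC^\top C-W^{-1}\tilde QBB^\top\tilde Q.$$
This is an ordinary periodic Riccati equation, so the standard theory gives existence of $Q$ and (20). Removing the jumps does not increase any ratio $g(t)/g(\tau)$ with $t>\tau$, whence $F\le\tilde F$. Equation (21) is the orthogonality condition for the point of least norm in an affine set. ∎

**Proof of Theorem 2.** Fix $\alpha\in\mathcal S$. Let $\mathcal V$ be the set of periodic $v$ with $|v|\le1$ that satisfy (12). Fubini's theorem gives $\langle c\rho_v\rangle=\langle\alpha mv\rangle$. Define
$$\Psi(v)=3\langle c\rho_v-\beta v\rangle+\langle\beta v^2\rangle.$$
The function $v$ in (11) minimizes $3(\alpha m-\beta+\nu_jq)v+\beta v^2$ pointwise on $[-1,1]$. The left side of (12) is continuous and nonincreasing in $\nu_j$, and is negative for large $\nu_j$. Thus $\nu_j$ exists and satisfies complementary slackness. Consequently $v$ minimizes $\Psi$ on $\mathcal V$, with minimum $-\Gamma$.

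For $t$ in cell $j$, the measure $3q(s)\,ds/g(t)$ on $[t_{j-1},t]$ has mass at most $3(1-e^{-\delta_j})\le1$. Jensen's inequality therefore gives
$$3\rho_{\varphi(f)}\le\varphi(3\rho_f)\qquad\text{for concave }\varphi\text{ with }\varphi(0)=0. \tag{22}$$

*First inequality of (13).* Let $\gamma\in\mathcal S$ have clock $g'$, density $q'$ and optimal kernel $h'$. Put $f=q'/q-1>-1$, so that $g'/g=1+\rho_f$. Pointwise,
$$\frac{1+\rho_f(t)}{1+f(\tau)}\|h'\|^2\ge\frac{2\operatorname{trace}(h^\top h')}{\sqrt{1+f(\tau)}}-\frac{\|h\|^2}{1+\rho_f(t)}.$$
Multiply by $g(t)/(Tq(\tau))$ and integrate. Using (18), (21) and $\langle\beta\rangle=\langle c\rangle=\tilde F(\alpha)$, we obtain
$$\tilde F(\gamma)-\tilde F(\alpha)\ge\Big\langle\frac{c\rho_f}{1+\rho_f}\Big\rangle-\Big\langle\beta\Big(2-\frac2{\sqrt{1+f}}\Big)\Big\rangle.$$

Set $\bar v=f/(3+f)$. Since $|\bar v|\le1$, $\bar v\le f/3$, and $f$ satisfies (12), we have $\bar v\in\mathcal V$. Inequality (22) with $\varphi(s)=s/(3+s)$ gives $3\rho_{\bar v}\le\rho_f/(1+\rho_f)$. Moreover,
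$$2-\frac2{\sqrt{1+f}}\le\frac{2f}{2+f}=3\bar v-\frac{3\bar v^2}{2+\bar v}\le3\bar v-\bar v^2.$$
The two sides of the first inequality differ by $2(s-1)^2/(s^3+s)$, where $s=\sqrt{1+f}$. Hence $\tilde F(\gamma)-\tilde F(\alpha)\ge\Psi(\bar v)\ge-\Gamma$.

*Second inequality of (13).* Let $v$ be given by (11), and put $V=\langle\beta v^2\rangle$. Since $-v^2\in\mathcal V$, we have $\Psi(-v^2)\ge-\Gamma$, which yields $3\langle c\rho_{v^2}\rangle\le\Gamma+4V$. Inequality (22) with $\varphi(s)=-s^2$ then gives
$$9\langle c\rho_v^2\rangle\le\Gamma+4V.$$

The update has density $q(1+v/6)$ and clock $g(1+\rho_v/6)$. It belongs to $\mathcal S$ by (12). Write $\rho=\rho_v(t)$ and $v=v(\tau)$. Using $|\rho v|\le\frac34\rho^2+\frac13v^2$,
$$\frac{1+\rho/6}{1+v/6}=1+\frac{\rho-v}6+\frac{v^2-\rho v}{36+6v}\le1+\frac{\rho-v}6+\frac1{30}\Big(\frac43v^2+\frac34\rho^2\Big).$$
The old kernel is feasible in (20) for the new clock. Integrating against $\mu$, and using $3\langle c\rho_v-\beta v\rangle=-\Gamma-V$, gives
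$$\tilde F(\alpha_+)-\tilde F(\alpha)\le-\frac{\Gamma+V}{18}+\frac{\Gamma+20V}{360}=-\frac{19\,\Gamma}{360}\le-\frac\Gamma{20}.$$
This proves (13), and the rate follows. ∎

**Proof of Theorem 3.** It suffices to compare with those $\gamma\in\mathcal A_\Lambda$ for which $F(\gamma)\le F(\Lambda/T)=T\langle b^\Lambda\rangle/\Lambda$.

*Choice of the mass.* By (20) and Cauchy–Schwarz, $F(\gamma)\ge\langle\sqrt{b^0}\rangle^2/\langle\gamma\rangle$. The mass of $\gamma$ is thus at least $\Lambda/\chi$. Multiplying $\gamma$ by a factor in $[(1+\eta)^{-1},1]$ makes its mass one of the listed values $\lambda$. This does not increase $b$, so it increases $F$ by a factor of at most $1+\eta$. Let $\gamma$ now denote the scaled parameter.

For every clock with $g(t+T)=e^\lambda g(t)$, the ratio $g(t)/g(\tau)$ is within a factor $e^{\lambda}$ of $e^{\lambda(t-\tau)/T}$. By (20), $e^{-\lambda}b^\lambda\le b\le e^\lambda b^\lambda$. In particular, $F(\gamma)\ge e^{-\lambda}T\langle\sqrt{b^\lambda}\rangle^2/\lambda$. Since $\sqrt{b^\lambda}\le2T\langle\sqrt{b^\lambda}\rangle\omega$, every such clock satisfies
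$$b\le4\lambda e^{2\lambda}TF(\gamma)\,\omega^2. \tag{23}$$

*Choice of the nodes.* Let $G$ be the clock of $\gamma$, and define $\tau_j$ by $G(\tau_j)=g_j=e^{j\lambda/N}$. Let $t_j$ be the first grid point at or after $\tau_j$. This schedule is listed, and $\delta_j\le2/5<\ln(3/2)$.

On a nonempty cell, $\tau_{j-1}\le t_{j-1}<\tau_j\le t_j$. Define there
$$q=\begin{cases}(1-\eta)\dot G&\text{on }[t_{j-1},\tau_j),\\ \eta M(g_j-g_{j-1})\,\omega&\text{on }[\tau_j,t_j),\end{cases}\qquad g(t)=g_{j-1}+\int_{t_{j-1}}^tq\,ds.$$
The second interval has $\omega$-measure at most $1/M$. Hence $g\le g_j$ and $g\le G$ on the cell, and $\alpha=q/g\in\mathcal S$.

By (20), $gb$ is monotone in the clock. On the first intervals, $\beta=gb/q$ is therefore at most $(1-\eta)^{-1}$ times its value for $\gamma$. On the second intervals,
$$\alpha\ge\eta M(1-e^{-\lambda/N})\omega\ge\frac{\eta M\lambda\omega}{2N}.$$
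By (23), their total contribution to $\langle\beta\rangle$ is at most $8N^2e^{2\lambda}F(\gamma)/(\eta M^2)\le\eta F(\gamma)$. Thus
$$\tilde F_*\le\big((1-\eta)^{-1}+\eta\big)F(\gamma).$$

*Iteration.* The starting point satisfies $\alpha_0\ge\lambda\omega/(2N)$, so (23) gives $\tilde F(\alpha_0)\le8Ne^{2\lambda}F(\gamma)$. By Theorem 2, the prescribed steps leave a gap of at most $\eta F(\gamma)$. Since $F\le\tilde F$, the overall approximation factor is at most
$$(1+\eta)\big((1-\eta)^{-1}+2\eta\big)\le1+5\eta\qquad(\eta\le1/5).$$
There are $O((1+\ln\chi)/\eta)$ values of $\lambda$, with at most $M^{N-1}$ schedules each. The count follows. ∎

For two kernels, define
$$(h,h')_\alpha=\frac1T\int_0^T\!\!\int_\tau^\infty\frac{g(t)}{q(\tau)}\operatorname{trace}(h^\top h')\,dt\,d\tau.$$
The next lemma is the usual orthogonality argument of $\mathcal H_2$ control, also used in [5], [7].

**Auxiliary Lemma 3.** *In the observer or output-feedback problem, let $h$ be the kernel obtained with the Riccati gains for $\alpha$. Let $h'$ be obtained with any gains for which $\alpha$ is admissible. Then $(h,h')_\alpha=F(\alpha)$.*

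*Proof.* Let $e$ be the error of the observer with $L=-\alpha\Pi C_1^\top$. Its solution of (2) is $\Pi$. Suppose
$$\dot\xi=A_\xi\xi+B_\xi(C_1e+D_1w),$$
with $A_\xi+\frac\alpha2I$ exponentially stable. In (2) for the joint state $(\xi,e)$, the off-diagonal block satisfies a stable linear equation with forcing term $B_\xi(C_1\Pi+L^\top/\alpha)=0$. This block vanishes, so all outputs of $\xi$ are orthogonal to all outputs of $e$.

In the observer problem, let $e'$ be the error for a gain $L'$. Then $e'-e$ is such a state $\xi$, with $A_\xi=A+L'C_1$ and $B_\xi=L'-L$. Hence $(h,h'-h)_\alpha=0$.

In the output-feedback problem, let $(X,U)$ and $(X',U')$ be the state and control kernels of the two loops, and let $E$ be the kernel of $e$. Integrating the derivative of $g\operatorname{trace}(X^\top QX')$ and using (9) gives
$$(h,h')_\alpha=\langle\operatorname{trace}(B_1^\top QB_1)/\alpha\rangle+(U-KX,\,U'-KX')_\alpha.$$
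Here $U-KX=-KE$. In the second loop, the signal $\tilde x=x-e$ satisfies
$$\dot{\tilde x}=A\tilde x+B_2u-L(C_1e+D_1w),\qquad y=C_1\tilde x+(C_1e+D_1w).$$
Thus $\tilde x$ and the controller state together form a state $\xi$ whose matrix $A_\xi$ is that of the second loop. It follows that $U'-K(X'-E)$ is orthogonal to $KE$. The last inner product above therefore equals $(KE,KE)_\alpha$, which does not depend on $h'$.

In both problems $(h,h')_\alpha=(h,h)_\alpha$. By Cauchy–Schwarz, this number is the minimal size $F(\alpha)$. ∎

**Proof of Theorem 4.** Take a member of $\mathcal A_{\Lambda,H}$. Each grid interval carries mass between $1/(HM)$ and $\eta$. Group consecutive intervals into cells of mass in $[\eta,2\eta]$, allowing the last cell to have less. There are at most $1+\Lambda/\eta$ cells.

On each cell, scale the parameter by a factor in $[(1+\eta)^{-1},1]$ to obtain a listed mass. The result $\gamma$ belongs to one of the sets $\mathcal C$. Keeping the old gains shows that $F$ has grown by a factor of at most $1+\eta$.

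Put $R=2H^2$. Any $\alpha,\alpha'\in\mathcal C$ have the same admissible gains. They also satisfy $\alpha'/\alpha\le R$ and $|\int_\tau^t(\alpha'-\alpha)ds|\le4\eta$. In particular, $F(\alpha_0)\le e^{4\eta}RF(\gamma)$, and we may assume $F(\gamma)>0$.

Let $h_\alpha,h_\gamma$ be the optimal kernels. Auxiliary Lemma 3 and Cauchy–Schwarz give
$$F(\alpha)^2=(h_\alpha,h_\gamma)_\alpha^2\le e^{4\eta}F(\gamma)\langle\beta\gamma/\alpha\rangle.$$
Suppose $F(\alpha)\ge e^{10\eta}F(\gamma)$. Then the maximizer in (16) has $\langle\beta a/\alpha\rangle\ge e^{6\eta}F(\alpha)$. Hence $v=a/\alpha-1$ satisfies $\langle\beta v\rangle\ge6\eta F(\alpha)$ and $-1\le v\le R$. Keeping the current gains gives
$$F(\alpha_+)\le e^{4\theta\eta}\Big\langle\frac\beta{1+\theta v}\Big\rangle\le e^{4\theta\eta}(1-6\theta\eta+2\theta^2R^2)F(\alpha)\le e^{-\theta\eta}F(\alpha),$$
because $2\theta R^2=\eta$. Within the prescribed number of steps, some iterate therefore has $F<e^{10\eta}F(\gamma)$. The overall factor is at most $e^{11\eta}\le1+\varepsilon$.

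The number of choices per cell and the number of steps per schedule are polynomial in $H/\varepsilon$. The count follows. ∎

**Proof of Theorem 5.** Take a graph on $n\ge2$ vertices with adjacency matrix $G$ and clique number $\kappa$. Computing $\kappa$ is NP-hard [15]. By the Motzkin–Straus theorem [13], the maximum of $\xi^\top G\xi$ over the unit simplex is $1-1/\kappa$.

Let $p=(p_0n^2)^2$, where $p_0$ is a sufficiently large absolute integer. All implied constants below are absolute. Let $G_k$ be the rows of $G$, put $G_{n+1}=0$, and define
$$a_k=G_k-G_{k+1},\qquad f_j=p(n-j+1)-G_{1j}.$$

*The plant.* The period $T=3n+3$ consists of unit intervals $S_1,O_1,R_1,\dots,S_n,O_n,R_n$, followed by three more. The states are $x_1,\dots,x_n,x',x''$. Each has its own disturbance, noisy measurement and regulated output. Thus $C_1$ and $C_w$ are diagonal, $B_1=[\text{diagonal}\ \ 0]$, and $D_1=[0\ \ I]$. The only nonzero gains are the following.

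- The state $x_k$ has disturbance gain $p^4$ on $R_k$ and output gain $\sqrt p$ on $O_k$. Its squared measurement gain on $S_j$ is $1+a_{kj}/p$ for $j\le k$, and $2(1+a_{kj}/p)$ for $j>k$.
- The state $x'$ has squared measurement gain $1+f_j/(4p^6)$ on $S_j$.
- The state $x''$ has output gain $p^3$ on $O_n$ and disturbance gain $p^4$ on $R_n$.

Round the measurement gains to rationals with error at most $p^{-8}$. Set $A=0$ except on the last three intervals, where $(\dot x',\dot x'')$ equals $(x'',0)$, $(0,-x')$ and $(x'',0)$ in turn. These intervals map $(x',x'')$ to $(x'',-x')$. The pair $(A,B_1)$ is controllable, and $(C_1,A)$ and $(C_w,A)$ are observable.

*The observer cost.* Let $\alpha\in\mathcal A$ have mass $\lambda$, and put $\zeta=e^{-\lambda}$. Rescale its clock so that $\int_0^Tq=1$. Then $g(t)=\zeta/(1-\zeta)+\int_0^tq$. Write $\int_{S_j}q=\theta\xi_j$, where $0<\theta\le1$ and $\xi$ lies in the simplex. Put $X_k=\xi_1+\dots+\xi_k$.

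The period map of (15) preserves diagonal matrices, so $\Pi$ is diagonal outside the last three intervals. For a coordinate with measurement gain $c_0$ and disturbance gain $b_0$, the quantity $s=g/\Pi_{ii}$ satisfies there
$$\dot s=c_0^2q-b_0^2s^2/q.$$
On its disturbance interval, $\frac d{dt}(1/s)=p^8/q$. By Cauchy–Schwarz, $s$ ends that interval at no more than $p^{-8}$ times the integral of $q$ over it. The last three intervals exchange the values of $s$ for $x'$ and $x''$. Consequently,
$$TF(\alpha)=\sum_{k=1}^n\frac{p\int_{O_k}g}{s_k}+\frac{p^6\int_{O_n}g}{s''}, \tag{24}$$
where
$$s_k=\theta\Big[\sum_{j\le k}\Big(1+\frac{a_{kj}}p\Big)\xi_j+2\zeta\sum_{j>k}\Big(1+\frac{a_{kj}}p\Big)\xi_j\Big]+O(p^{-8}),$$
$$s''=\zeta\Big[\theta\Big(1+\frac{f\cdot\xi}{4p^6}\Big)+O(p^{-8})\Big].$$

For $\zeta=1/2$ and $\theta=1$, with the errors omitted, the terms of (24) become
$$U_k=\frac{p(1+X_k)}{1+a_k\cdot\xi/p},\qquad U_0=\frac{4p^6}{1+f\cdot\xi/(4p^6)}.$$
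Expand the denominators and use $\sum_ka_k=G_1$ and $\sum_kX_k(a_k\cdot\xi)=\xi^\top G\xi$. The linear terms cancel by the choice of $f$, leaving
$$\sum_{k=0}^nU_k=4p^6+np-\xi^\top G\xi+O(n/p). \tag{25}$$

*Upper bound.* Choose a maximizer $\xi^*$ of $\xi^\top G\xi$, and set $\zeta=1/2$. Let $q$ equal $p^{-7}/T$ throughout $[0,T)$, plus $(1-p^{-7})\xi_j^*$ on each $S_j$. Then $\alpha=q/g$ satisfies $\alpha\le1$ and belongs to $\mathcal A_{\ln2,\,2p^7}$. Each term of (24) differs from the corresponding $U_k(\xi^*)$ by a relative error $O(p^{-7})$. The total error is $O(1/p)$.

*Lower bound.* It suffices to consider $\alpha\in\mathcal A$ with $TF(\alpha)\le5p^6$. Since $g\ge\zeta$ on $[0,T]$, the last term of (24) forces $\theta\ge1/6$. Moreover,
$$\int_{O_k}g\ge\theta\Big(\frac\zeta{1-\zeta}+X_k\Big).$$
With $\Delta=\zeta-1/2$, the last term is therefore at least $(1-O(p^{-8}))U_0/(1-4\Delta^2)$. This forces $|\Delta|\le1/4$, and shows that the term is at least $U_0+p^6\Delta^2-O(p^{-2})$.

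Each other term is at least $U_k-O(p|\Delta|)-O(p^{-7})$. Since $p^6\Delta^2-O(np|\Delta|)\ge-O(n^2/p^4)$, equation (25) and the upper bound give
$$T\inf F=4p^6+np-1+1/\kappa+O(n/p). \tag{26}$$
This holds for the infimum over any set between $\mathcal A_{\ln2,\,2p^7}$ and $\mathcal A$. Distinct values of $1/\kappa$ differ by at least $1/n^2$, so an approximation with $\varepsilon=p^{-7}$ determines $\kappa$.

*Output feedback.* Add $B_2=\varkappa I$ and $z=(C_wx,u)$. Let $F_{\rm obs}$ denote the observer cost. With the optimal $L$, the proof of Auxiliary Lemma 3 shows that $\hat x$ and $e$ are orthogonal. The size is then
$$F_{\rm obs}(\alpha)+\big\langle\operatorname{trace}\big((C_w^\top C_w+K^\top K)\hat P\big)\big\rangle,$$
where $\hat P\succeq0$ is the block of (2) belonging to $\hat x$. The lower bound in (26) follows.

For the upper bound, take the $\alpha$ constructed above and $K=-I$. Then
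$$\dot{\hat P}=A\hat P+\hat PA^\top+(\alpha-2\varkappa)\hat P+\alpha\Pi C_1^\top C_1\Pi.$$
The forcing term is polynomially bounded in $p$. Indeed, each diagonal entry of $\Pi/g$, followed through the exchanges, is $O(1)$ on an output interval at least once every two periods. Between these times it grows by at most the integral of $p^8/q$, and the exchange matrices are bounded.

Since $\alpha\le1$ and $\|A\|\le1$, we obtain $\|\hat P\|\le p^{O(1)}/\varkappa$ for $\varkappa\ge3$. Taking $\varkappa$ to be a sufficiently large fixed power of $p$ preserves (26). ∎
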